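# The partial ellipsoidal bound is optimal among objective-independent quadratic models of subexponential size

Claude

*Autonomous unpublished manuscript*

**Abstract** For homogeneous quadratic maximization with $m$ convex and $k$ indefinite constraints, the partial ellipsoidal scheme attains the approximation bound $1/\lceil m/T\rceil$ with $T+k$ quadratic constraints chosen independently of the objective. We prove that, for fixed $m,k,T$, any fixed improvement of this worst-case bound by $T+k$ objective-independent quadratic constraints, convex or not, requires a number of auxiliary variables exponential in the dimension. For $T\ge3$, exponentially many variables suffice to reach any fixed bound below one when the convex constraints define a bounded set.

**Keywords** Quadratically constrained quadratic optimization · Ellipsoidal approximation · Extended formulation · Lower bound

**Mathematics Subject Classification** 90C20 · 90C26 · 52A27

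## 1 Introduction

We study the limits of approximating the problem

$$
(\mathrm Q_{[m,k]})\qquad
\begin{aligned}
\max_{x\in\mathbb R^n}\ & x^\top A_0x\\
\text{s.t. }\ &x^\top A_ix\le1,\quad i=1,\dots,m,\\
&x^\top B_jx\le1,\quad j=1,\dots,k,
\end{aligned}
$$

by a problem with fewer quadratic constraints. Here $A_i\succeq0$, $\sum_iA_i\succ0$, and the symmetric matrices $A_0,B_j$ may be indefinite. The feasible set is denoted by $\Omega$.

With a fixed number of quadratic constraints, one of them strictly convex, a quadratic function can be optimized to any accuracy in polynomial time (Bienstock 2016). Xu, Li and Xia (2023) exploit this by splitting the convex constraints into $T$ groups and adding up each group. They obtain the bound $1/\lceil m/T\rceil$ with $T+k$ constraints, improving the bound $1/m$ of Henrion et al. (2001). Two constraints give $1/\lceil m/2\rceil$ for $k=0$ and $1/m$ for $k=1$.

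The scheme uses little of the freedom that the solver offers. The new constraints could be nonconvex or inhomogeneous, and they could involve polynomially many auxiliary variables. Such variables can save exponentially many linear constraints (Ben-Tal and Nemirovski 2001). We determine whether they can improve the partial ellipsoidal bound. For fixed $m,k$ and $1\le T<m$, and constraints chosen independently of $A_0$, we prove the following.

- Any fixed bound above $1/\lceil m/T\rceil$ with $T+k$ quadratic constraints requires at least $e^{\delta n}$ auxiliary variables, for some $\delta>0$, on instances of arbitrarily large dimension (Theorem 8).
- Two homogeneous inequalities with a positive definite nonnegative combination cannot improve the worst-case bounds $1/\lceil m/2\rceil$ and $1/m$ with any number of variables (Theorem 9).
- For $T\ge3$, every fixed bound below one is attained with $e^{O(n)}$ variables (Theorem 11).

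Lower bounds on extended formulations are known for linear, semidefinite and mixed-integer programs (Fiorini et al. 2015; Lee et al. 2015; Cevallos et al. 2018). For few quadratic inequalities, the closest result we know is Barvinok's (1997) polynomial bound on Betti numbers. It restricts descriptions of topologically complicated sets, whereas $\Omega$ is star-shaped. We are not aware of an earlier approximation lower bound that allows both nonconvex quadratic constraints and auxiliary variables.

Section 2 defines the models and lists the tools. Section 3 proves the lower bounds. Section 4 gives the exponential construction, and Section 5 concludes.

**Notation.** $v(\cdot)$ is an optimal value, $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_h(M)$ is the $h$th largest singular value of $M$. The all-ones vector is $\mathbf1$. A sign vector has all entries in $\{-1,1\}$.

## 2 Preliminary

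### 2.1 Quadratic models

**Definition 1** A *$(p,N)$-set* is a set

$$
S=\{x\in\mathbb R^n:\ g(x,y)\in D\text{ for some }y\in\mathbb R^N\},
$$

where $g=(g_1,\dots,g_p)$ consists of real polynomials of degree at most two and $D\subseteq\mathbb R^p$ is arbitrary. It is a *model of $\Omega$ with bound $\alpha>0$* if $S\subseteq\Omega$ and

$$
\sup_{x\in S}x^\top A_0x\ge\alpha\,v(\mathrm Q_{[m,k]})\quad\text{for every indefinite }A_0.
$$

The set $D$ accommodates inequalities, equations and two-sided constraints. Outer relaxations are covered by rescaling. The scheme of Xu et al. is a $(T+k,0)$-set with bound $1/\lceil m/T\rceil$.

**Lemma 2** *Let $n\ge2$ and let $S$ be a model with bound $\alpha$. For every nonzero $x\in\Omega$, the closure of $S$ contains $tx$ for some $t$ with $t^2\ge\alpha$.*

*Proof* Put $e=x/\|x\|$. The objective $ee^\top-j(I-ee^\top)$ gives $x^j\in S$ with

$$
(e^\top x^j)^2-j\|x^j-ee^\top x^j\|^2\ge\alpha\|x\|^2-1/j .
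$$

The points $x^j$ are bounded, and every accumulation point as $j\to\infty$ has the required form. □

### 2.2 Known results

We use four published theorems.

**(F1)** (Tverberg 1966) Any family of at least $(s-1)T+1$ points in $\mathbb R^{T-1}$ can be partitioned into $s$ parts whose convex hulls have a common point.

**(F2)** (Warren 1968; Pollack and Roy 1993) For fixed $s$, any $q$ real polynomials of degree at most $\ell$ in $s$ variables realize $O((q\ell)^s)$ sign patterns in $\{-,0,+\}^q$.

**(F3)** (Hanson–Wright inequality; see Rudelson and Vershynin 2013) There is an absolute constant $c_0>0$ such that, for a uniform sign vector $c\in\mathbb R^\nu$, a matrix with $\|M\|\le1$, and $0<t\le1$,

$$
\Pr\{|c^\top Mc-\operatorname{Tr}M|>t\nu\}\le2e^{-c_0t^2\nu}.
$$

**(F4)** (Polyak 1998) If three quadratic forms in at least three variables have a positive definite linear combination, their joint range is a convex cone.

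We also need some elementary matrix estimates. For $H\succeq0$, put

$$
\varphi(H)=H(I+H)^{-1},\qquad\tau(H)=\operatorname{Tr}\varphi(H).
$$

Then $0\preceq\varphi(H)\preceq I$ and $\varphi(H)\preceq H$. The function $\tau$ is subadditive, since $\operatorname{Tr}H(I+H+H')^{-1}\le\tau(H)$ for $H'\succeq0$. If $\Pi$ is an orthogonal projector and $P=\Pi-\varphi(\Pi H\Pi)$, then

$$
0\preceq P\preceq\Pi,\qquad PHP\preceq I,\qquad\operatorname{Tr}(\Pi-P)\le\tau(H).\tag{1}
$$

The first two relations follow by diagonalizing $\Pi H\Pi$ on the range of $\Pi$. The third follows from eigenvalue interlacing.

## 3 Lower bounds for quadratic models

### 3.1 Block norms on a quadratic set

Let $n=dr$ and write $x=(x_1,\dots,x_d)$ with $x_i\in\mathbb R^r$. The *profile* of $x$ is $(\|x_i\|^2/r)_{i=1}^d$, so sign vectors have profile $\mathbf1$. A *$p$-slice* is a set $(\mathbf1+F)\cap\mathbb R^d_+$, where $F$ is a linear subspace of codimension at most $p$.

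If $p$ constraints depend linearly on the profile, they are constant on a $p$-slice. The next theorem shows that general quadratic constraints of subexponential size must also admit a whole slice.

**Theorem 3** *Fix $d,p\ge1$ and a closed set $\mathcal K\subseteq\mathbb R^d_+$. Suppose that, along a sequence $r\to\infty$, there are $(p,N_r)$-sets $S_r\subseteq\mathbb R^{dr}$ such that*

*(a) $N_r\le e^{o(r)}$;*

*(b) at least a fraction $e^{-o(r)}$ of the sign vectors are at distance less than $1$ from $S_r$;*

*(c) every point of $S_r$ has its profile in $\mathcal K$.*

*Then $\mathcal K$ contains a $p$-slice.*

The proof replaces the auxiliary variables by affine functions of $x$ from a $p$-parameter family. It then selects a point that behaves like a random sign vector for the entire family, rescales its blocks, and repairs the small error in the constraints.

The first step parametrizes critical points by their multipliers, an idea used by Grigoriev and Pasechnik (2005). Adding a dummy variable, we may assume $N\ge1$.

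**Lemma 4** *Let $X$ be a finite subset of a $(p,N)$-set $S$, and let $r\ge1$. After a rescaling of $y$, there are $\eta>0$ and affine maps $Y_\theta:\mathbb R^n\to\mathbb R^N$ with the following properties.*

*(i) The coefficients of $Y_\theta$ are rational in $\theta\in\mathbb R^p$, with numerators and a common denominator of degree at most $N$.*

*(ii) For each $a\in X$ there is $\theta$, not a zero of the denominator, such that $\|Y_\theta(a)\|\le1$ and such that $\operatorname{dist}(x,S)<1$ whenever*

$$
\|x\|\le r,\qquad\|Y_\theta(x)\|\le r,\qquad\|g(x,Y_\theta(x))-g(a,Y_\theta(a))\|\le\eta .\tag{2}
$$

*Proof* For each $a\in X$, choose $y_a$ with $b_a:=g(a,y_a)\in D$. Rescale $y$ so that all $\|y_a\|\le1/4$. There is $\eta>0$ such that, for every $a\in X$,

$$
\|x\|,\|y\|\le r,\quad\|g(x,y)-b_a\|\le2\eta\quad\Longrightarrow\quad\operatorname{dist}(x,S)<1.\tag{3}
$$

Otherwise compactness would give a point with $g(x,y)=b_a$ and $\operatorname{dist}(x,S)\ge1$.

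Write $\nabla_yg_t(x,y)=E_ty+\ell_t(x)$ with $\ell_t$ affine. Put $\theta^a(y)=\eta^{-2}(g(a,y)-b_a)$. The polynomial $\det(I+\sum_t\theta^a_t(y)E_t)$ equals one at $y_a$, so its zero set has measure zero. So does the image of that zero set under the polynomial map

$$
\Psi_a(y)=y+\sum_t\theta^a_t(y)(E_ty+\ell_t(a)).
$$

Choose $y^0$ outside all these images with $\|y^0\|\le1/4$, and define

$$
Y_\theta(x)=\Big(I+\sum_t\theta_tE_t\Big)^{-1}\Big(y^0-\sum_t\theta_t\ell_t(x)\Big).
$$

Cramer's rule gives (i).

Given $a$, let $y$ minimize $\|y-y^0\|^2+\eta^{-2}\|g(a,y)-b_a\|^2$. Comparison with $y_a$ shows that the minimum is at most $1/4$. Hence $\|y\|\le1$ and $\|g(a,y)-b_a\|\le\eta$. Stationarity reads $\Psi_a(y)=y^0$. By the choice of $y^0$, the map $Y_\theta$ is defined at $\theta=\theta^a(y)$, and $y=Y_\theta(a)$. Now (3) gives (ii). □

For the second step, let $\nu$ be of order $r$. A family of $\nu\times\nu$ matrices, given for each $r$, is *small* if its norms are bounded independently of $r$ and, for every fixed $t>0$, it can be covered by $e^{o(r)}$ operator-norm balls of radius $t$.

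Smallness is preserved by finite unions, sums, products, transposition and multiplication by bounded scalars. By polynomial approximation, it is also preserved when a fixed continuous function on a compact interval is applied to symmetric matrices with spectra in that interval.

**Lemma 5** *(i) A uniformly bounded family is small if its entries are rational functions of a fixed number of parameters, with degrees $e^{o(r)}$.*

*(ii) Let $\mathcal M$ be small. Any set containing a fraction $e^{-o(r)}$ of the sign vectors contains one with*

$$
\sup_{M\in\mathcal M}|c^\top Mc-\operatorname{Tr}M|=o(r).\tag{4}
$$

*Proof* (i) Compare each entry with the $O(\nu)$ points of a grid of spacing $t/\nu$ covering its range. The outcomes are determined by the signs of $O(\nu^3)$ polynomials of degree $e^{o(r)}$. By (F2), there are $e^{o(r)}$ outcomes. Two matrices with the same outcome differ by at most $t/\nu$ in each entry, hence by at most $t$ in norm.

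(ii) Normalize so that $\|M\|\le1$, and fix $t\in(0,1)$. Apply (F3) and a union bound to a $t$-net of $\mathcal M$. The supremum exceeds $3t\nu$ for at most a fraction $e^{o(r)-c_0t^2\nu}$ of the sign vectors. Its minimum over the given set is therefore at most $3t\nu$ for large $r$. Since $t$ is arbitrary, (4) follows. □

*Proof of Theorem 3* Fix an integer $R\ge2$ and put $\varepsilon=R^{-2}$. In Steps 1–4, asymptotic estimates refer to $r\to\infty$ with $d,p,R$ fixed, and they are uniform in all other parameters.

For each sign vector in (b), select a point of $S_r$ within distance $1$. Apply Lemma 4 to the set $X$ of selected points.

*Step 1: a small family.* Introduce vectors

$$
\xi=(\xi_0,x,w_1,\dots,w_p)\in\mathbb R^\nu,\qquad \xi_0\in\mathbb R,\quad w_t\in\mathbb R^r,\quad\nu=1+(d+p)r.
$$

Let $\Pi_i$ project onto the block $x_i$, and let $\Pi$ project onto $\{\xi_0=0\}$. Define a matrix $L$ and symmetric matrices $Q_t$, all depending on $\theta$, by requiring for $\xi_0=1$ that

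$$
L\xi=Y_\theta(x),\qquad\xi^\top Q_t\xi=g_t(x,Y_\theta(x))+\frac{\eta}{pr^2}\|w_t\|^2.\tag{5}
$$

The last term ensures that $Q(\lambda)=\sum_t\lambda_tQ_t$ has rank at least $r$ whenever $\lambda\neq0$.

For arbitrary $\lambda^1,\dots,\lambda^p,\mu\in\mathbb R^p$, define

$$
\begin{gathered}
G_j=Q(\lambda^j),\qquad G_\mu=\sum_j\mu_jG_j,\qquad H=L^\top L+\varepsilon\sum_jG_j^2,\\
P_i=\Pi_i-\varphi(\Pi_iH\Pi_i),\qquad J=\Pi-\varphi(\Pi L^\top L\Pi),\qquad W_\mu=\varphi(G_\mu J^2G_\mu).
\end{gathered}
$$

By (1), for all parameter values,

$$
\|LP_i\|\le1,\qquad\|LJ\|\le1,\qquad\|G_jP_i\|\le R.\tag{6}
$$

Thus $\varphi(L^\top L)$, $P_i$, $G_jP_i$ and $W_\mu$ are uniformly bounded. Their entries are rational in the $p^2+2p$ parameters $(\theta,\lambda^1,\dots,\lambda^p,\mu)$. By Lemma 4(i) and Cramer's rule, the degrees are polynomial in $N_r$ and $r$. These families are small by Lemma 5(i).

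For $v\in\mathbb R^d$ with $\mathbf1+v\in[1/R,R]^d$, put

$$
C=\Big(I+\sum_iv_iP_i\Big)^{1/2}.
$$

Since $0\preceq P_i\preceq\Pi_i$, the spectrum of $C^2$ lies in $[1/R,R]$. Moreover,

$$
E:=C-I=\sum_iv_iP_i(I+C)^{-1}.\tag{7}
$$

The families of all $C$, $E$ and $G_jE$ are therefore small. So is the family $\mathcal M$ of all matrices

$$
\varphi(L^\top L),\qquad C\Pi_iC,\qquad CW_\mu C,\qquad CG_jC-G_j=G_jE+(G_jE)^\top+EG_jE .
$$

*Step 2: choice of a point and parameters.* By Lemma 5(ii), some sign vector $c$ satisfies (4), has $c_0=1$, and has its $x$-part among the vectors in (b). Replace that part by the selected point $a\in X$, and keep the name $c$. This changes each quadratic form in (4) by $O(\sqrt r)$, so (4) still holds.

Fix the parameter $\theta$ that Lemma 4 assigns to $a$. Then $\|Lc\|\le1$, and (4) gives

$$
\tau(L^\top L)\le\|Lc\|^2+o(r)=o(r).\tag{8}
$$

Let $h=\lceil\varepsilon r\rceil$. The function $\sigma_h(Q(\lambda))$ is continuous, absolutely homogeneous, and positive for $\lambda\ne0$. Hence $\{\lambda:\sigma_h(Q(\lambda))\le1\}$ is a compact neighborhood of zero. Choose $\lambda^1,\dots,\lambda^p$ in it with maximal absolute determinant, as in Auerbach's lemma. Every point of this neighborhood has coordinates in $[-1,1]$ in that basis. Consequently,

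$$
\sigma_h(G_j)\le1,\qquad\sigma_h(G_\mu)\ge\|\mu\|_\infty.\tag{9}
$$

In particular, $\tau(\varepsilon G_j^2)\le h+\varepsilon\nu$. With $\kappa=p(1+d+p)$, relations (1) and (8) yield

$$
0\le r-\operatorname{Tr}P_i\le\tau(H)\le\kappa\varepsilon r+o(r).\tag{10}
$$

*Step 3: rescaling the blocks.* The subspace

$$
F=\Big\{v\in\mathbb R^d:\ \sum_iv_i\operatorname{Tr}(G_jP_i)=0,\ j=1,\dots,p\Big\}
$$

has codimension at most $p$. Take $v\in F$ with $u=\mathbf1+v\in[1/R,R]^d$. Then $\operatorname{Tr}(CG_jC-G_j)=0$ and $\operatorname{Tr}(C\Pi_iC)=r+v_i\operatorname{Tr}P_i$. By (4) and (10),

$$
(Cc)^\top G_j(Cc)-c^\top G_jc=o(r),\qquad\Big|\frac{\|\Pi_iCc\|^2}{r}-u_i\Big|\le\frac\kappa R+o(1).\tag{11}
$$

*Step 4: removing the error.* By (1) and (8), $\operatorname{Tr}(I-J)=o(r)$. Hence only $o(r)$ eigenvalues of $J$ are below $1/2$. Let $\|\mu\|=1$. By (9), $JG_\mu$ has at least $h-o(r)$ singular values of size at least $1/(2\sqrt p)$. Thus $\operatorname{Tr}W_\mu\ge(h-o(r))/(4p+1)$.

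Put $\gamma=(\varepsilon/(24pR))^{1/2}$. For large $r$, (4) gives

$$
\|W_\mu^{1/2}Cc\|^2\ge R^{-1}\operatorname{Tr}W_\mu-o(r)\ge4\gamma^2r .
$$

Since $W_\mu\preceq I$ and $W_\mu\preceq G_\mu J^2G_\mu$, it follows that

$$
\|JG_\mu\xi\|\ge\|W_\mu^{1/2}\xi\|\ge\gamma\sqrt r\quad\text{if }\|\mu\|=1\text{ and }\|\xi-Cc\|\le\gamma\sqrt r.\tag{12}
$$

We now use the standard variational argument for solvability, in the manner of Ekeland (1974). For $\zeta\in\mathbb R^\nu$, put

$$
\xi=Cc+J\zeta,\qquad f(\zeta)=(\xi^\top G_j\xi-c^\top G_jc)_{j=1}^p .
$$

Let $\zeta$ minimize $\|f(\zeta)\|+\gamma\sqrt r\|\zeta\|$. Comparison with zero and (11) show that $\|\zeta\|=o(\sqrt r)$. If $f(\zeta)\neq0$, the gradient of $\|f\|$ at $\zeta$ is $2JG_\mu\xi$, where $\mu=f(\zeta)/\|f(\zeta)\|$. Its norm is at least $2\gamma\sqrt r$ by (12). A short step against it contradicts minimality. Hence $f(\zeta)=0$.

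As the $\lambda^j$ form a basis, $\xi^\top Q_t\xi=c^\top Q_tc$ for every $t$. Also $\xi_0=1$, and (6)–(7) give $\|\xi\|+\|L\xi\|=O(\sqrt r)$. By (5), the $x$-part of $\xi$ satisfies (2) for large $r$. It is therefore within distance $1$ of $S_r$. From (c), (11) and $\|\zeta\|=o(\sqrt r)$, we conclude that $u$ is within $\kappa/R+o(1)$ of $\mathcal K$ in the maximum norm.

*Step 5: passing to the limit.* For each $R$, fix one sufficiently large $r$. We obtain a subspace $F_R$ of codimension at most $p$ such that every point of $(\mathbf1+F_R)\cap[1/R,R]^d$ is within $2\kappa/R$ of $\mathcal K$. Along a subsequence $R\to\infty$, these subspaces have equal dimension and converge to a subspace $F_\infty$. Every strictly positive point of $\mathbf1+F_\infty$ belongs to $\mathcal K$. Such points are dense in the slice, and $\mathcal K$ is closed. □

*Remark 1* Barvinok and Rudelson (2022) also pass from traces to exact solutions of quadratic equations, under a spectral condition on the forms. No such condition is available here. Instead, the matrices $P_i$ suppress the directions in which the forms are large.

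### 3.2 Optimality for $(\mathrm Q_{[m,k]})$ and extensions

Fix $k\ge0$, $1\le T<m$ and $1/\lceil m/T\rceil<\alpha\le1$. Put $d=m+2k$ and $n=dr$. For $\beta>0$, let $\Omega_{\beta,r}\subseteq(\mathbb R^r)^d$ be defined by

$$
\begin{aligned}
\|x_i\|^2+\beta^{-1}\|x\|^2&\le1,&&i=1,\dots,m,\\
\beta(\|x_{m+j}\|^2-\|x_{m+k+j}\|^2)&\le1,&&j=1,\dots,k.
\end{aligned}
$$

All $A_i$ are positive definite, so Assumption 1 of Xu et al. holds. Choose $\rho$ with $1/\alpha<\rho<\lceil m/T\rceil$, and set

$$
\mathcal K_\beta=\{u\in\mathbb R^d_+:\ u_i\le\rho\ (i\le m),\quad\beta(u_{m+j}-u_{m+k+j})\le\rho\ (j\le k)\}.
$$

**Lemma 6** *If a $T$-slice in $\mathbb R^m$ is contained in $[0,b]^m$, then $b\ge\lceil m/T\rceil$.*

*Proof* Let $F$ define the slice, and maximize $u_i$ over it. Linear programming duality gives $w\in F^\perp$ with $w\ge e_i$ and $\mathbf1^\top w\le b$, where $e_i$ is the $i$th unit vector. Normalizing, we obtain

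$$
w^i\in F^\perp,\qquad\mathbf1^\top w^i=1,\qquad w^i\ge e_i/b .
$$

These $m$ points lie in an affine space of dimension at most $T-1$. For $s=\lceil m/T\rceil$, we have $m\ge(s-1)T+1$. By (F1), there are a partition $I_1,\dots,I_s$ of the indices, a point $\bar w$, and weights $\mu_i\ge0$ such that

$$
\bar w=\sum_{i\in I_l}\mu_iw^i,\qquad\sum_{i\in I_l}\mu_i=1,\qquad l=1,\dots,s.
$$

Hence $\bar w_i\ge\mu_i/b$ for every $i$. Summing gives $1\ge s/b$. □

**Lemma 7** *For all sufficiently large $\beta$, the set $\mathcal K_\beta$ contains no $(T+k)$-slice.*

*Proof* Otherwise, take a limit of the corresponding subspaces along a sequence $\beta\to\infty$. This gives $F$ with $\dim F\ge m+k-T$ whose slice satisfies $u_i\le\rho$ for $i\le m$ and $u_{m+j}\le u_{m+k+j}$ for $j\le k$. As in Step 5, one checks this first at strictly positive points.

For small $v\in F$, both $\mathbf1+v$ and $\mathbf1-v$ lie in the slice. Thus $v_{m+j}=v_{m+k+j}$ on $F$. Imposing the $k$ equations $v_{m+j}=0$ leaves a subspace of $\mathbb R^m\times\{0\}$ of dimension at least $m-T$. It defines a $T$-slice in $[0,\rho]^m$, contrary to Lemma 6. □

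Fix such a $\beta$, large enough that also $(1+d/\beta)/\alpha\le\rho$.

**Theorem 8** *Let $k\ge0$, $1\le T<m$ and $1/\lceil m/T\rceil<\alpha\le1$ be fixed, with $\beta$ as above. There is $\delta>0$ such that, for all sufficiently large $r$, every $(T+k,N)$-set that is a model of $\Omega_{\beta,r}$ with bound $\alpha$ has $N\ge e^{\delta n}$.*

*Proof* Otherwise there are such models $S$ along a sequence $r\to\infty$ with $N\le e^{o(r)}$. Put $a=\sqrt{r(1+d/\beta)}$. For each sign vector $c$, the point $c/a$ is feasible and makes the convex constraints tight. By Lemma 2, the closure of $S$ contains $t_cc/a$ for some $t_c$ with $\sqrt\alpha\le|t_c|\le1$.

By the pigeonhole principle, there is $t$ with $|t|\ge\sqrt\alpha$ such that $|t_c-t|\le1/r$ for at least a fraction $1/(2r)$ of the sign vectors. These vectors are within $\sqrt n/(r\sqrt\alpha)=o(1)$ of the $(T+k,N)$-set $S'=(a/t)S$.

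Since $S\subseteq\Omega_{\beta,r}$ and $a^2/(rt^2)\le\rho$, all profiles of $S'$ lie in $\mathcal K_\beta$. Theorem 3 now contradicts Lemma 7. □

For example, take $k=0$ and $T=m-1$. Saving a single constraint already reduces the best worst-case bound from $1$ to $1/2$, unless the size is exponential.

The efficiently solvable cases in Xu et al. use two homogeneous constraints. For these, no size restriction is needed.

**Theorem 9** *In the setting of Theorem 8, let $T+k=2$ and $r\ge3$. Suppose that $M_1,M_2$ have a positive definite nonnegative combination. Then, for any $N$,*

$$
S=\{x:\ z^\top M_1z\le1,\ z^\top M_2z\le1\text{ for some }z=(x,y)\in\mathbb R^{n+N}\}
$$

*is not a model of $\Omega_{\beta,r}$ with bound $\alpha$.*

*Proof* Suppose it is. The set $S$ is compact, symmetric and star-shaped. With $a$ as in the preceding proof, Lemma 2 shows that $(a/\sqrt\alpha)S$ contains every sign vector. Its profiles lie in $\mathcal K_\beta$. Rescale $M_1,M_2$ to describe this set, and choose a feasible $z_c=(c,y_c)$ for each sign vector $c$.

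For uniform $c$, put $Z=\mathbb E\,z_cz_c^\top$ and $L=\mathbb E\,z_cc^\top$. Then

$$
Z-LL^\top=\mathbb E(z_c-Lc)(z_c-Lc)^\top\succeq0 .
$$

Let $\Pi_i$ be the block projectors of $\mathbb R^n$. Whenever $\mathbf1+v\ge0$, the matrix $Z_v=Z+\sum_iv_iL\Pi_iL^\top$ is positive semidefinite, and its $x$-block is $\sum_i(1+v_i)\Pi_i$. The two equations $\operatorname{Tr}M_t(Z_v-Z)=0$ define a $2$-slice on which $\operatorname{Tr}M_tZ_v\le1$.

Each inequality with right-hand side $\rho$ in $\mathcal K_\beta$, applied to the profile of $x$, has the form $z^\top Mz\le\rho$. By (F4), some $z$ gives the forms $M,M_1,M_2$ the values $\operatorname{Tr}MZ_v$, $\operatorname{Tr}M_1Z_v$, $\operatorname{Tr}M_2Z_v$. This $z$ is feasible, so $\operatorname{Tr}MZ_v\le\rho$. Thus the slice lies in $\mathcal K_\beta$, contrary to Lemma 7. □

Theorem 8 uses indefinite objectives. A slightly weaker bound holds even for convex objectives of rank one.

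**Corollary 10** *Fix $m,T\ge1$ and $\alpha>(T+1)/m$. Let $\Omega$ be the product of $m$ unit balls in $\mathbb R^r$, so that $n=mr$. There is $\delta>0$ such that, for large $r$, every $(T,N)$-set $S\subseteq\Omega$ satisfying*

$$
\sup_{x\in S}(c^\top x)^2\ge\alpha\max_{x\in\Omega}(c^\top x)^2\quad\text{for all }c\in\mathbb R^n
$$

*has $N\ge e^{\delta n}$.*

*Proof* Suppose $N\le e^{o(r)}$ along a sequence, and take $(T+1)/m<\alpha'<\alpha$. The set

$$
S'=\{c\in\mathbb R^n:\ 2\sqrt r\,c^\top x\ge\sqrt{\alpha'}(\|c\|^2+n)\text{ for some }x\in S\}
$$

is a $(T+1,N+n)$-set. For a sign vector $c$, we have $\max_\Omega c^\top x=m\sqrt r$, so $S'$ contains $c$ or $-c$. By the Cauchy–Schwarz inequality, all profiles of $S'$ satisfy

$$
2\sum_i\sqrt{u_i}\ge\sqrt{\alpha'}\Big(m+\sum_iu_i\Big).
$$

By Theorem 3, this inequality holds on a $(T+1)$-slice. A vertex of that slice has at most $T+1$ nonzero coordinates. Its coordinate sum $s$ is positive by the inequality, and

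$$
2\sqrt{(T+1)s}\ge\sqrt{\alpha'}(m+s)\ge2\sqrt{\alpha'ms}.
$$

This contradicts the choice of $\alpha'$. □

*Remark 2* For $k\le1$, semidefinite relaxation gives a bound of order $1/\log m$ (Nemirovski et al. 1999; He et al. 2008). It is not a model with few quadratic constraints, so there is no conflict with Theorem 8. Aggregations whose weights depend on the objective, as in Müller et al. (2019), are also outside Definition 1.

## 4 An example of exponential size

We now show that the size restriction in Theorem 8 is necessary for $T\ge3$. Three quadratic inequalities can describe a union of many centered ellipsoids by forcing a variance to vanish. A related use of one concave square to encode discrete choices appears in Pardalos and Vavasis (1991).

**Theorem 11** *Let $0<\varepsilon<1/2$. Every instance of $(\mathrm Q_{[m,k]})$ with $\sum_iA_i\succ0$ has a model with bound $1-2\varepsilon$, defined by $3+k$ quadratic inequalities, with*

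$$
N\le(n+2)(1+2\sqrt m/\varepsilon^2)^n .
$$

*Proof* Change coordinates so that $\sum_iA_i=I$. The set $\Omega_C$ defined by the convex constraints contains the unit ball and lies in the ball of radius $\sqrt m$. By volume comparison, it has an $\varepsilon^2$-net $a_1,\dots,a_q\in\Omega_C$ with $q\le(1+2\sqrt m/\varepsilon^2)^n$.

Introduce $s\in\mathbb R$ and $z_j=(t_j,y_j,f_j)\in\mathbb R\times\mathbb R^n\times\mathbb R$ for $j=1,\dots,q$. Put $b_l=\sum_jj^l\|z_j\|^2$ for $l=0,1,2$. Keep the $k$ indefinite constraints and impose

$$
x=\sum_j\big((1-\varepsilon)t_ja_j+\varepsilon y_j\big),\qquad0\le s-b_1\le\min\{1-b_0,\ s^2-b_2\}.
$$

The linear equation is removed by solving it for $y_1$. Three new quadratic inequalities and at most $(n+2)q$ auxiliary variables remain. Let $S$ be the resulting set.

We first prove $S\subseteq\Omega$. With $\omega=s-b_1\ge0$,

$$
\sum_j(j-s)^2\|z_j\|^2=b_2-2sb_1+s^2b_0\le-\omega(1-s)^2\le0 .
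$$

So at most one $z_j$ is nonzero, and its squared norm is $b_0\le1$. Convexity and symmetry give $x\in\Omega_C$, and hence $x\in\Omega$.

Next, put $\gamma=\sqrt{1-2\varepsilon}$ and take $x\in\Omega$. Write $x=a_j+e$ with $\|e\|\le\varepsilon^2$. Set $t_j=\gamma/(1-\varepsilon)$ and $y_j=\gamma e/\varepsilon$. Then

$$
t_j^2+\|y_j\|^2\le1-\frac{\varepsilon^2}{(1-\varepsilon)^2}+\varepsilon^2\le1 .
$$

Choose $f_j$ so that $\|z_j\|=1$, set the other blocks to zero, and take $s=j$. The three inequalities hold with equality, and $\gamma x$ satisfies the indefinite constraints. Thus $\gamma\Omega\subseteq S\subseteq\Omega$, which gives the bound $\gamma^2$. □

## 5 Conclusion

For fixed $m,k,T$, the bound $1/\lceil m/T\rceil$ is the exact worst-case optimum among objective-independent models with $T+k$ quadratic constraints and subexponentially many variables. For $3\le T<m$, the number of variables needed for any fixed bound strictly between this value and one is $e^{\Theta(n)}$ on our instances.

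The proof gives no explicit value of $\delta$. It would be useful to have one that allows $m$ to grow with $n$. For convex objectives, the exact optimum between $1/\lceil m/T\rceil$ and $(T+1)/m$ remains undetermined.
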